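# SAFE-MATCH: Exact Gradient Matching that Dominates Random Subset Selection in Convex Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient matching fits a weighted subset to the full gradient at one parameter value, and then uses that subset at many others. A random subset matches nothing exactly, but it has guarantees everywhere. We ask how many examples are needed to have both. We show that any $d$ gradient coordinates can be matched exactly by a random weighted subset of expected size $k+\tilde O(\sqrt{kd}+d)$ that is no worse in expectation than $k$ random examples under *every* convex function of the weights. No constant factor is lost, and nothing is assumed about the data or the model. We also show that $k+\Omega(\sqrt{kd}+d)$ examples are necessary. The best previous result covers quadratic functions, for which $k+d$ examples suffice. A polynomial-time version of the construction, SAFE-MATCH, obeys a hard budget and loses a factor $1+\varepsilon$.

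## 1 Introduction

GRAD-MATCH (Killamsetty et al., 2021) trains a model on a weighted subset whose gradient is close to that of the full data. Its convergence bound involves the matching error at every iterate. The algorithm, however, controls this error only once every $R$ epochs, and only in the last layer. Its authors add a ridge penalty on the weights to limit overfitting between selections, and they compare with random subsets experimentally. This suggests the following question: *can a subset match the gradient exactly and still keep all the guarantees of a random subset, and how many extra examples does that take?*

Many guarantees for random subsets bound the expectation of a convex function of the weight vector. Examples are the worst gradient error over a region, the uniform deviation of the loss, the spectral error of the Hessian, and exponential moments of these. We ask for all such guarantees at once, which is domination in the *convex order*.

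### 1.1 Contributions of this work

**Exact matching with no loss against random selection.** We construct weights that match $d$ given statistics exactly and are dominated in convex order by a random sample of size $k$. They use $k+\tilde O(\sqrt{kd}+d)$ examples in expectation (Theorem 1). For sampling with replacement, even the logarithms are independent of the size of the dataset.

**A lower bound that agrees up to logarithms.** An overhead of $\Omega(\sqrt{kd}+d)$ is necessary, even when matching only means balancing classes (Theorem 2). For $d\ll k$, general convex criteria therefore cost strictly more than quadratic ones.

**Guarantees away from the selection point.** The worst gradient error over any parameter set is at most that of a random subset equipped with any linear control variate (Corollary 1). This holds for nonconvex models and for layers that were not matched.

### 1.2 Related work

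Carathéodory's theorem matches $d$ statistics with $d+1$ examples. Averaging $k$ independent unbiased Carathéodory reductions gives exact matching and convex domination with $k(d+1)$ examples. We know of no smaller earlier bound for these two properties together.

Smaller subsets are known for restricted criteria. The cube method (Deville and Tillé, 2004) is unbiased. Sub-isotropic rounding (Bansal, 2019) adds Bernstein inequalities for linear statistics, up to a constant in the exponent. Haverbeck et al. (2026) use it to bound the covariance under exact constraints.

The closest result is that of Wang and Li (2026), who determine the optimal covariance bound. It implies that $k+d$ examples can match $d$ statistics exactly and do as well as $k$ random examples for every convex *quadratic*. Their result remains the sharper one for quadratics.

Other work relaxes exactness. The Gram–Schmidt walk design (Harshaw et al., 2024) trades approximate balance against variance. Ercan (2026) constructs balanced signings and sampling laws with convex-order guarantees. In the statements closest to ours (Theorems 1.1, 1.2 and 1.6 there), balance is approximate and the reference variance is inflated by a constant. Neumayer et al. (2026) obtain exact positive rules on $O(d\log d)$ nodes drawn from a Lewis density. Smirnov and Vershynin (2026) reduce the star discrepancy of a random sample by changing few of its points.

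## 2 Gradient matching through the lens of the convex order

**Notation.** Let $L^1,\dots,L^n$ be the per-example losses and $L$ their average. A weighted subset is a probability vector $w\in\mathbb R^n$, and its size is $|\operatorname{supp}w|$. Its gradient error is
$$\mathrm{Err}(w,\theta)=\Big\|\sum_i w_i\nabla L^i(\theta)-\nabla L(\theta)\Big\|.$$
Let $G$ be a $d\times n$ matrix, $d\ge1$, whose columns $g_i$ are the statistics to be matched. They may be gradients at the current parameters, last-layer gradients, or any other vectors.

We write $w\le_{\rm cx}u$ if $\mathbb E\Phi(w)\le\mathbb E\Phi(u)$ for every real convex function $\Phi$ on the simplex. This implies $\mathbb Ew=\mathbb Eu$.

**Random baselines.** We compare with either of two random weight vectors $u$, and write $p=\mathbb Eu$.

- **(a)** $u=\mathbf 1_S/k$, where $S$ is a uniformly random $k$-subset and $1\le k<n$.
- **(b)** $u$ is the empirical distribution of $k$ independent draws from an arbitrary probability vector $p$.

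A weighted subset *matches exactly* if $Gw=Gp$. Baseline (b) also covers a validation gradient that lies in the convex hull of the training gradients.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Fix $G$, a baseline $u$, and $\varepsilon\in(0,1/2]$. Put*
$$\Delta=\begin{cases}C\big(\sqrt{kD_0}+D_0\big),\quad D_0=d\ln(n/\varepsilon)\sqrt{\ln(en/k)},&\text{for baseline (a)},\\[2pt] C\big(\sqrt{kd}\,\ell^{5/4}+d\,\ell^{3/2}\big),\quad \ell=\ln(kd/\varepsilon),&\text{for baseline (b)}.\end{cases}$$

*(1) There is a random weighted subset $w$ with $Gw=Gp$ almost surely and $w\le_{\rm cx}u$. Its size is at most $k+\Delta$ with probability at least $1-\varepsilon$, and its expected size is at most $k+\Delta+\varepsilon k(d+1)$.*

*(2) An algorithm with expected running time polynomial in $n,k,d,1/\varepsilon$ returns a weighted subset $\tilde w$ that always satisfies $G\tilde w=Gp$ and $|\operatorname{supp}\tilde w|\le k+\Delta$. Moreover, $\mathbb E\Phi(\tilde w)\le(1+\varepsilon)\,\mathbb E\Phi(u)$ for every convex $\Phi\ge0$.*

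The proof is in Appendices B.1–B.5. Running time counts operations on real numbers, including elementary functions, Gaussian quantiles, and Gaussian or uniform draws. Taking $\varepsilon=1/(2kd)$ in part (1) gives expected size at most $k+\Delta+1$. Only the logarithms in this bound can be improved.

**Theorem 2.** *Let $q=d+1$, and let $n\ge2k$ be a multiple of $q$. Split the data into $q$ equal classes, and let $g_i$ depend only on the class of $i$, with $q$ affinely independent values. If $Gw=Gp$ almost surely and $w\le_{\rm cx}u$ for baseline (a), then*
$$\mathbb E|\operatorname{supp}w|\ \ge\ k+\tfrac1{12}\max\{\sqrt{kq},\,q\}.$$
*For baseline (b) with uniform $p$, the same bound holds after subtracting $k^2/n$.*

The proof is in Appendix B.6. Such vectors $g_i$ occur as the bias gradients of a softmax classifier initialized at zero. The proof also shows that, for baseline (a) and $n\ge kq$, the size is at least $3k/2$ with positive probability. Hence the exceptional event in Theorem 1(1) cannot be removed.

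**Stale subsets.** Between two selections the iterates depend on $w$, so a bound at a fixed parameter value does not apply to them. Theorem 1 gives a uniform bound.

**Corollary 1.** *Take $w$ from Theorem 1(1) with baseline (a). For any parameter set $\Theta$, any matrices $P_\theta$ for which the suprema below are finite, and any increasing convex $\psi$,*
$$\mathbb E\,\psi\Big(\sup_{\theta\in\Theta}\mathrm{Err}(w,\theta)\Big)\le\mathbb E\,\psi\Big(\sup_{\theta\in\Theta}\Big\|\sum_i\big(u_i-\tfrac1n\big)\big(\nabla L^i(\theta)-P_\theta g_i\big)\Big\|\Big).$$
*In particular, let $L^i(\theta)=f_i(\langle x_i,\theta\rangle)$, where $\|x_i\|\le1$ and $f_i'$ is 1-Lipschitz, and let $g_i=\nabla L^i(\theta_0)$. Then for every $r>0$,*
$$\mathbb E\sup_{\|\theta-\theta_0\|\le r}\mathrm{Err}(w,\theta)\le 8r/\sqrt k.$$

The proof is in Appendix B.7. With $P_\theta=0$, the right side of the first bound is the error of the plain random subset. The selection needs to know neither $\Theta$ nor $P_\theta$.

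## 3 The SAFE-MATCH algorithm

By Jensen's inequality, an average of samples that each have the baseline law is dominated by the baseline, however the samples are correlated. We therefore construct correlated samples that overlap almost completely and whose average nearly matches $Gp$. A rare exchange of one example then makes the match exact. We use the following standard form of Carathéodory's theorem.

**Lemma 1.** *Let $Q$ be a finitely supported probability measure and $v$ a map from its support to $\mathbb R^d$. In time polynomial in $d$ and the support size, one can draw a probability measure $Q'$ with at most $d+1$ atoms such that $\mathbb EQ'=Q$ and $\int v\,dQ'=\int v\,dQ$ almost surely.*

> **Algorithm 1: SAFE-MATCH** (parameters and exchange probabilities are in B.4 and B.5)
>
> 1. Encode a baseline sample as $F(X)$, where $X$ is a standard Gaussian vector.
> 2. Run Algorithm 2 to obtain $X^1,\dots,X^M$ and $z$. Put $\bar F=\frac1M\sum_lF(X^l)$.
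> 3. Repeat step 2 until $\|z-\bar F\|\le\delta$ and the $M$ samples together use at most $k+\Delta-d-1$ examples.
> 4. Let $\bar Q$ be the law obtained by picking one of the $M$ samples uniformly and exchanging at most one example, with probabilities that cancel the remaining mismatch.
> 5. Reduce $\bar Q$ to $d+1$ samples by Lemma 1, and return their weighted average.

### 3.1 The Gaussian walk

The walk reveals $X$ gradually. At each step it withholds the at most $d$ directions that would change the conditional mean of the matched statistics to first order. The covariance left at the end has trace about $d$. Copies of $X$ drawn from the final conditional law thus differ little, and they disagree only about examples near a selection threshold.

> **Algorithm 2: Gaussian walk**
>
> *Input:* a vector-valued map $F$ on $\mathbb R^N$, its Gaussian mean $z_0$, a matrix $A$ with $d$ rows, an integer $M$, and $\eta\in(0,1)$.
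>
> 1. Set $h=(1-\eta)/M$, $m_0=0$ and $\Sigma_0=I$.
> 2. For $j=0,\dots,M-1$:
>    - Draw independent $Y_1,\dots,Y_M\sim\mathcal N(m_j,\Sigma_j)$ and set $\hat J_j=\frac1M\sum_l(F(Y_l)-z_0)(Y_l-m_j)^\top\Sigma_j^{-1}$.
>    - Let $\Pi_j$ be the orthogonal projection onto the row space of $A\hat J_j$.
>    - Draw $\xi_{j+1}\sim\mathcal N(0,I)$ and set $m_{j+1}=m_j+\sqrt h\,(I-\Pi_j)\xi_{j+1}$.
>    - Set $\Sigma_{j+1}=\Sigma_j-h(I-\Pi_j)$ and $z_{j+1}=z_j+\hat J_j(m_{j+1}-m_j)$.
> 3. Return $z=z_M$ and independent draws $X^1,\dots,X^M\sim\mathcal N(m_M,\Sigma_M)$.

Given thresholds $t_1,\dots,t_N$, call coordinate $i$ *split* if $X^l_i>t_i$ for some but not all $l$. Let $Z$ denote a standard normal variable.

**Lemma 2.** *Let $\rho,K,H\ge1$ and $\gamma,\delta\in(0,1/2]$. Suppose that $F$ is measurable and*
$$\|F-z_0\|\le\rho,\qquad \sum_i\Pr(Z>t_i)\le K,\qquad 1+\max_it_i\le H.$$
*Take any $B\ge N\rho KH/(\gamma\delta)$, and put $M=\lceil B^8\rceil$ and $D=dH\ln B$. For the value of $\eta$ given in B.2, Algorithm 2 has the following properties.*

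*(i) Each $X^l$ has law $\mathcal N(0,I)$.*

*(ii) The vector $z$ lies in the affine hull of the range of $F$, and $Az=Az_0$.*

*(iii) With probability at least $1-3\gamma$, we have $\|z-\bar F\|\le\delta$ and at most $122(\sqrt{KD}+D)$ coordinates are split.*

The main difficulty is that the withheld directions are chosen adaptively, and may concentrate on coordinates that are near their thresholds. The proof charges each withheld direction against the density of the noise that is still to come.

### 3.2 Connections to existing work

Algorithm 2 is a discrete form of stochastic localization (Eldan, 2013). Klartag (2017) steers that process to keep the center of a Gaussian on a complex-analytic set, and obtains thin pieces akin to those of Gromov (2003). We steer it to preserve conditional means of a discontinuous function. Rounding by Gaussian threshold probabilities appears in Eldan and Naor (2019), and Lemma 1 uses the move of the cube method. The ingredients added here are the bound on split coordinates and the passage from approximate to exact matching and domination.

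A covariance bound does not imply convex domination. In a projective plane with $k$ points per line and $n=k^2-k+1$ points, a random line contains each point with probability $k/n$ and each pair with probability $1/n$. It therefore has the same mean and covariance as a uniform $k$-subset. Yet the largest weight given to a line, which is a convex function of $w$, equals $1$ for the random line. For the uniform subset its expectation is $O(\log k/k)$, since a fixed line contains $t$ or more sampled points with probability at most $2^t/t!$.

## 4 Conclusions

Up to logarithms, $\sqrt{kd}+d$ extra examples are necessary and sufficient to match $d$ statistics exactly while keeping every convex guarantee of $k$ random examples. The overhead is small relative to $k$ when $d$ is well below $k$.

The result has limits. It compares convex functions of the weights, and the test accuracy of a trained network is not such a function. The running time is a polynomial of high degree, and we report no experiments. Whether the logarithms can be removed remains open.

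## References

- Bansal, N. On a generalization of iterated and randomized rounding. *STOC*, 2019.
- Deville, J.-C. and Tillé, Y. Efficient balanced sampling: the cube method. *Biometrika*, 2004.
- Eldan, R. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *GAFA*, 2013.
- Eldan, R. and Naor, A. Krivine diffusions attain the Goemans–Williamson approximation ratio. arXiv:1906.10615, 2019.
- Ercan, E. Vector balancing in convex order. arXiv:2609.38228, 2026.
- Gromov, M. Isoperimetry of waists and concentration of maps. *GAFA*, 2003.
- Harshaw, C., Sävje, F., Spielman, D. and Zhang, P. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *JASA*, 2024.
- Haverbeck, L., Amo Alonso, C., Posada-Moreno, A. F., Trimpe, S. and Pavone, M. The risk of KV cache compression. arXiv:2607.01520, 2026.
- Hoeffding, W. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
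- Killamsetty, K., Sivasubramanian, D., Ramakrishnan, G., De, A. and Iyer, R. GRAD-MATCH: Gradient matching based data subset selection for efficient deep model training. *ICML*, 2021.
- Klartag, B. Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets. arXiv:1702.02315, 2017.
- Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.
- Neumayer, S., Schäfer, M. and Ullrich, T. Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699, 2026.
- Smirnov, G. and Vershynin, R. Random sets are close to low-discrepancy sets. arXiv:2607.12263, 2026.
- Strassen, V. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.
- Vatutin, V. A. and Mikhailov, V. G. Limit theorems for the number of empty cells in an equiprobable scheme for group allocation of particles. *Theory Probab. Appl.*, 1982.
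- Wang, Z. and Li, M. Protected unbiased sparsification: a sharp Loewner curve. arXiv:2611.15247, 2026.

# Appendix

## A Summary of notation

| Notation | Meaning |
|---|---|
| $n,k,d$ | Numbers of examples, baseline draws and matched statistics |
| $u,p,w$ | Baseline weights, their mean, and selected weights |
| $F,z_0$ | Gaussian encoding of a sample, and its mean |
| $M,\bar F$ | Number of correlated samples, and their average encoding |
| $z$ | Vector close to $\bar F$ that satisfies the constraints exactly |
| $K,H$ | Bounds on the expected number of threshold exceedances and on the thresholds |

Inequalities between measures on a finite set are pointwise.

## B Proofs of the technical results

### B.1 Proof of Lemma 1

If $Q$ has more than $d+1$ atoms, choose a nonzero signed measure $\sigma$ on its support with total mass zero and $\int v\,d\sigma=0$. The set $\{t:Q+t\sigma\ge0\}$ is a compact interval with $0$ in its interior. Move to one of its endpoints, with probabilities that give $t$ mean zero. This removes an atom and preserves both required identities. Repeat until at most $d+1$ atoms remain. ∎

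### B.2 Proof of Lemma 2

Set
$$a=\sqrt{20\ln B},\qquad s=H^{-1}\min\{1,\sqrt{D/K}\},\qquad \eta=\frac{s^2}{16a^2},\qquad c=\frac{2a^2}{s}.$$
Then $B\ge4$ and $s\ge1/(KH)$, so $N\rho/(s\delta)\le\gamma B$.

Let $\mathcal F_j$ be generated by all draws up to and including those that define $\hat J_j$. Let $\mathcal F_M$ be generated by the whole loop. By induction,
$$\Sigma_j=(1-jh)I+h\sum_{l<j}\Pi_l\succeq\eta I .$$

**Part (i).** Take further independent standard Gaussian vectors $\xi'_1,\dots,\xi'_M,\xi''$. Put $W_0=0$ and
$$W_{j+1}=W_j+\sqrt h\big((I-\Pi_j)\xi_{j+1}+\Pi_j\xi'_{j+1}\big),\qquad X=W_M+\sqrt\eta\,\xi''.$$
Given $\mathcal F_M$, the vector $X$ has law $\mathcal N(m_M,\Sigma_M)$, so we may take $X^1=X$.

Let $\mathcal G_j$ be generated by $\mathcal F_j$ and $\xi'_1,\dots,\xi'_j$. Given $\mathcal G_j$, the increment $W_{j+1}-W_j$ has law $\mathcal N(0,hI)$. Iterating this gives
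$$X\mid\mathcal G_j\ \sim\ \mathcal N\big(W_j,(1-jh)I\big).\tag{1}$$
The case $j=0$ proves (i), since all the $X^l$ have the same law.

**Part (ii).** The columns of $\hat J_j$ are linear combinations of values of $F-z_0$, and $A\hat J_j(I-\Pi_j)=0$. Both claims follow by induction.

**Part (iii): the average is close to $z$.** For $Y\sim\mathcal N(m,\Sigma)$, put $y(m,\Sigma)=\mathbb EF(Y)$. This function is smooth in $m$, with Jacobian
$$J(m,\Sigma)=\mathbb E\big[(F(Y)-z_0)(Y-m)^\top\big]\Sigma^{-1}.$$
Write $y_j,J_j$ for the values at $(m_j,\Sigma_j)$. Since $\Sigma_{j+1}+h(I-\Pi_j)=\Sigma_j$, Gaussian convolution shows that both sequences are martingales for $(\mathcal F_j)$. Also $y_0=z_0$.

Bessel's inequality, applied to the coordinates of $\Sigma^{-1/2}(Y-m)$, gives $\|J_j\|_F^2\le\rho^2/\eta$. The matrix $\hat J_j$ is an average of $M$ conditionally independent unbiased estimates of $J_j$, so
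$$\mathbb E\|\hat J_j-J_j\|_F^2\le N\rho^2/(\eta M).$$

Given $\mathcal F_j$, the increment $(y_{j+1}-z_{j+1})-(y_j-z_j)$ is a function of $\xi_{j+1}$ with mean zero and Jacobian $\sqrt h\,(J_{j+1}-\hat J_j)(I-\Pi_j)$. Apply the Gaussian Poincaré inequality $\operatorname{Var}f(\xi)\le\mathbb E\|\nabla f(\xi)\|^2$ to each coordinate. Orthogonality of martingale increments then gives
$$\mathbb E\|y_M-z\|^2\le h\sum_{j<M}\Big(\mathbb E\|J_{j+1}-J_j\|_F^2+\mathbb E\|J_j-\hat J_j\|_F^2\Big)\le\frac{(1+N)\rho^2}{\eta M}.$$
Here the first terms sum to at most $\mathbb E\|J_M\|_F^2$, and $h\le1/M$.

Given $\mathcal F_M$, the vector $\bar F-y_M$ has mean zero and second moment at most $\rho^2/M$. Markov's inequality now yields
$$\Pr(\|z-\bar F\|>\delta)\le\frac{3N\rho^2}{\eta M\delta^2}\le\frac{960\,\gamma^2B^2\ln B}{B^8}\le\gamma .$$

**Part (iii): few coordinates are split.** Put $r_{j,i}=h\sum_{l<j}(\Pi_l)_{ii}$, so that $(\Sigma_M)_{ii}=\eta+r_{M,i}$. Outside an event of probability at most $2NMe^{-a^2/2}\le\gamma$, every $X^l_i$ is within $a\sqrt{\eta+r_{M,i}}$ of $(m_M)_i$. In that case a split coordinate satisfies
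$$|X_i-t_i|\le2a\sqrt\eta+2a\sqrt{r_{M,i}}\le s+c\,r_{M,i},$$
because $2a\sqrt\eta=s/2$ and $2a\sqrt r\le s/2+cr$. It therefore suffices to bound $V_M$, where
$$V_j=\#\{i:\ |X_i-t_i|\le s+c\,r_{j,i}\}.$$

Condition on $\mathcal G_j$. This fixes both $r_{j,i}$ and $r_{j+1,i}$, and by (1) the coordinates of $X$ are independent. Thus $V_j$ and $V_{j+1}$ are each sums of independent indicators. Call their success probabilities $q_i$ and $q'_i$. Bounding the Gaussian density by its maximum gives
$$0\le q'_i-q_i\le\frac{2ch(\Pi_j)_{ii}}{\sqrt{2\pi(1-jh)}}.$$
Since $\operatorname{tr}\Pi_j\le d$,
$$\frac{\mathbb E[e^{V_{j+1}}\mid\mathcal G_j]}{\mathbb E[e^{V_j}\mid\mathcal G_j]}=\prod_i\frac{1+(e-1)q_i'}{1+(e-1)q_i}\le\exp\Big(\frac{2(e-1)chd}{\sqrt{2\pi(1-jh)}}\Big).\tag{2}$$
The right side is deterministic, so it also bounds $\mathbb Ee^{V_{j+1}}/\mathbb Ee^{V_j}$.

To bound $V_0$, we claim that
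$$\Pr(|Z-t_i|\le s)\le6sH\Pr(Z>t_i).$$
For $t_i<0$, the left side is at most $s$ and $\Pr(Z>t_i)\ge1/2$. For $t_i\ge0$, the normal density $\phi$ is at most $e^{st_i}\phi(t_i)\le e\,\phi(t_i)$ on the interval. The Mills ratio bound $\phi(t)\le(1+t)\Pr(Z>t)$ then proves the claim.

Hence $\ln\mathbb Ee^{V_0}\le6(e-1)sHK$. Multiply the bounds (2) and use $\sum_{j<M}h/\sqrt{1-jh}\le2$ to obtain
$$\ln\mathbb Ee^{V_M}\le(e-1)\Big(6sHK+\frac{4cd}{\sqrt{2\pi}}\Big)\le11\,sHK+110\,\frac{d\ln B}{s}.$$
By the choice of $s$, we have $sHK\le\sqrt{KD}$ and $d\ln B/s=\max\{D,\sqrt{KD}\}$. Also $\ln(1/\gamma)\le D$. Markov's inequality gives $V_M\le122(\sqrt{KD}+D)$ with probability at least $1-\gamma$. The three failure probabilities sum to at most $3\gamma$. ∎

### B.3 From approximate to exact domination

Let $\pi$ be a law on a finite set of samples $\omega$, each with a weight vector $u(\omega)$ of size at most $k$. For a probability measure $Q$ on samples, write $u(Q)=\int u\,dQ$.

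**Lemma 3.** *Suppose that a random probability measure $Q$ is defined on an event $\mathcal E$ with $\Pr(\mathcal E)\ge1-\varepsilon/4$, and that*
$$Gu(Q)=Gu(\pi),\qquad|\operatorname{supp}u(Q)|\le k+\Delta,\qquad\mathbb E[\mathbf 1_{\mathcal E}Q]\le(1+\varepsilon/4)\,\pi .$$
*Then Theorem 1(1) holds for the baseline $\pi$. Moreover, $u(Q)$ conditioned on $\mathcal E$ has the properties required of $\tilde w$ in Theorem 1(2).*

*Proof.* We have
$$\mathbb E[Q\mid\mathcal E]\le\frac{1+\varepsilon/4}{1-\varepsilon/4}\,\pi\le(1+\varepsilon)\pi.$$
Jensen's inequality $\Phi(u(Q))\le\int\Phi(u)\,dQ$ then proves the claim about $\tilde w$.

Define a probability measure $\pi^\circ$ by
$$(1+\varepsilon)\pi=\mathbb E[Q\mid\mathcal E]+\varepsilon\pi^\circ .$$
By linearity, $Gu(\pi^\circ)=Gu(\pi)$. Apply Lemma 1 to $\pi^\circ$ with $v=Gu$. This gives a random $Q^\circ$ for which $u(Q^\circ)$ matches exactly and has size at most $k(d+1)$.

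With probability $1/(1+\varepsilon)$, let $Q^*$ be a draw of $Q$ conditioned on $\mathcal E$. Otherwise let $Q^*=Q^\circ$. Then $\mathbb EQ^*=\pi$. Hence $w=u(Q^*)$ satisfies $\mathbb E\Phi(w)\le\int\Phi(u)\,d\pi$ for every convex $\Phi$, and it has the stated size. ∎

### B.4 Proof of Theorem 1 for baseline (a)

**Encoding.** Let $\pi$ be uniform on $k$-subsets. Take $N=n$, let $S(X)$ index the $k$ largest coordinates of $X$ (ties broken by index), and put $F(X)=\mathbf 1_{S(X)}$. Then $z_0=(k/n)\mathbf 1$. Set $A=G$ and
$$\rho=\sqrt n,\quad\gamma=\frac{\varepsilon}{20},\quad\lambda=\frac{\varepsilon}{8k},\quad\delta=\frac{\lambda}{3n},\quad H=1+\sqrt{2\ln(n/k)},\quad B=\frac{n^3H}{\gamma\delta}.$$
With $M$ and $D$ as in Lemma 2, we have $D=O(D_0)$. Put
$$\Lambda=\ln(M/\gamma)\le9D,\qquad K=k+\sqrt{2k\Lambda}+2\Lambda .$$

If $K\ge n$, return $p$ itself. Its size is $n\le k+\Delta$ for large enough $C$, and $p\le_{\rm cx}u$ by Jensen's inequality.

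Otherwise, give all coordinates the threshold $t$ with $\Pr(Z>t)=K/n$. The Gaussian tail bound gives $1+t\le H$, so Lemma 2 applies. Each $S^l=S(X^l)$ has law $\pi$.

**Size.** The number of coordinates of $X^l$ above $t$ is binomial with mean $K$. By Chernoff's bound, it is less than $k$ with probability at most $e^{-(K-k)^2/(2K)}\le\gamma/M$. By Bernstein's inequality, for $l=1$ it exceeds $K+\sqrt{2K\Lambda}+\Lambda$ with probability at most $\gamma$.

When none of these events occurs, every element of every $S^l$ is either above $t$ in $X^1$ or split. So with probability at least $1-5\gamma=1-\varepsilon/4$, we have $\|z-\bar F\|\le\delta$ and
$$\Big|\bigcup_lS^l\Big|\le K+\sqrt{2K\Lambda}+\Lambda+122(\sqrt{KD}+D)\le k+\Delta-d-1,$$
for large enough $C$. Let $\mathcal E$ be the event that the test in step 3 of Algorithm 1 is passed. We have shown that $\Pr(\mathcal E)\ge1-\varepsilon/4$.

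**Exchange.** On $\mathcal E$, put $b=(1-\lambda)(z-\bar F)$. Then $\|b\|_\infty\le\delta$, and $\sum_ib_i=0$ by Lemma 2(ii). For a $k$-subset $S$, $i\in S$ and $j\notin S$, define
$$c_{ij}(S)=\frac\lambda n+\frac{b_j}{k}-\frac{b_i}{n-k}-\frac{\sum_{j'\notin S}b_{j'}}{k(n-k)}\ \in\ \Big[0,\frac{2\lambda}n\Big].$$
These numbers sum to at most $2\lambda k<1$. Replace $i$ by $j$ with probability $c_{ij}(S)$, and keep $S$ with the remaining probability. Direct summation gives
$$\sum_{i\in S}c_{ij}=\frac{\lambda k}n+b_j,\qquad\sum_{j\notin S}c_{ij}=\frac{\lambda(n-k)}n-b_i .$$
The indicator of the new set therefore has mean $(1-\lambda)\mathbf 1_S+\lambda z_0+b$.

Let $\bar Q$ be the law of the new set when we start from a uniformly chosen $S^l$. Its mean indicator is $(1-\lambda)z+\lambda z_0$. Since $Gz=Gz_0$, we get $Gu(\bar Q)=Gp$.

**Domination.** Each $S^l$ is uniform, each set has $k(n-k)$ neighbors under exchange, and the bound $c_{ij}\le2\lambda/n$ is deterministic. Hence
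$$\mathbb E[\mathbf 1_{\mathcal E}\bar Q]\le\Big(1+\frac{2\lambda k(n-k)}n\Big)\pi\le(1+\varepsilon/4)\,\pi .$$

Obtain $Q$ from $\bar Q$ by Lemma 1 with $v=Gu$. This preserves the match and the last inequality. Each of the at most $d+1$ atoms of $Q$ contains at most one example outside $\bigcup_lS^l$. So $u(Q)$ has size at most $k+\Delta$, and Lemma 3 applies.

Finally, $M$ is polynomial in $n/\varepsilon$, the measure $\bar Q$ has at most $M(1+n^2)$ atoms, and the walk is run fewer than two times in expectation. This proves the bound on the running time. ∎

### B.5 Proof of Theorem 1 for baseline (b)

**Reduction to small supports.** Apply Lemma 1 to $p$, independently $k$ times. This gives $\nu_1,\dots,\nu_k$, each with at most $d+1$ atoms and with $G\nu_j=Gp$. Since $\mathbb E\bigotimes_j\nu_j=p^{\otimes k}$, it suffices to prove the theorem for the fixed baseline $\pi=\bigotimes_j\nu_j$ and then average over the $\nu_j$. The algorithm keeps the $\nu_j$ fixed when it repeats the walk.

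Set
$$\lambda=\frac{\varepsilon}{40k},\qquad\beta=\frac\lambda d,\qquad\delta=\lambda\beta,\qquad\gamma=\frac\varepsilon{20}.$$
Let $\nu''_j$ be the restriction of $\nu_j$ to atoms of mass less than $\beta$. There are at most $d$ of these, so their total mass $\tau_j$ is at most $\lambda$. Write $\nu_j=(1-\tau_j)\nu'_j+\nu''_j$. Then $\nu'_j$ is a probability measure whose atoms have mass at least $\beta$.

**Encoding.** List the atoms of $\nu'_j$ as $i_1,\dots,i_q$, with a heaviest one last. For each $r<q$, introduce a Gaussian coordinate that exceeds its threshold with probability
$$x_{j,r}=\nu'_j(i_r)\Big/\sum_{r'\ge r}\nu'_j(i_{r'})\ \in\ [\beta,1/2].$$
Let $I_j(X)$ be the first atom whose coordinate exceeds its threshold, or $i_q$ if there is none. Then $(I_1,\dots,I_k)$ has law $\pi'=\bigotimes_j\nu'_j$. Since $\prod_{r<q}(1-x_{j,r})=\nu'_j(i_q)\ge1/(d+1)$, we have $\sum_rx_{j,r}\le\ln(d+1)$.

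Add one unused coordinate with threshold $0$, so that $1\le N\le kd+1$. Let $F(X)$ consist of $k$ blocks, where block $j$ is the point mass at $I_j(X)$. Define $A$ by $AF=\sum_j(1-\tau_j)g_{I_j}$. Apply Lemma 2 with
$$\rho=\sqrt{2k},\qquad K=1+k\ln(d+1),\qquad H=1+\sqrt{2\ln(1/\beta)},\qquad B=\frac{N\rho KH}{\gamma\delta}.$$
Here $K=O(k\ell)$ and $D=O(d\ell^{3/2})$.

**Size.** Consider the distinct values among $I_j(X^1),\dots,I_j(X^M)$. Each of them, except the one latest in the list, has a split coordinate: one copy stops there and another passes it. Thus, with probability at least $1-3\gamma$, we have $\|z-\bar F\|\le\delta$ and the samples together use at most
$$k+122(\sqrt{KD}+D)\le k+\Delta-d-1$$
examples. Define $\mathcal E$ as in B.4.

**Exchange.** On $\mathcal E$, put $b=(1-\lambda)(z-\bar F)$. By Lemma 2(ii), its block $b_j$ is a signed measure of total mass zero on the atoms of $\nu_j'$. The choice of $\delta$ gives $|b_j|\le\lambda\nu'_j$. Hence
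$$\kappa_j=(1-\tau_j)(\lambda\nu'_j+b_j)+\nu''_j$$
satisfies $0\le\kappa_j\le2\lambda\nu'_j+\nu''_j$. Its mass is $1-(1-\tau_j)(1-\lambda)\le2\lambda$, so the $\kappa_j$ together have mass less than one.

Pick one of the $M$ samples uniformly. With probability $\kappa_j(i)$, overwrite its $j$th entry by $i$. These events are mutually exclusive, and with the remaining probability nothing changes. The resulting law $\bar Q$ has $j$th marginal
$$(1-\tau_j)(1-\lambda)\bar F_j+\kappa_j=(1-\tau_j)\big((1-\lambda)z^{(j)}+\lambda\nu'_j\big)+\nu''_j,$$
where $z^{(j)}$ is block $j$ of $z$. Apply $G$, sum over $j$, and use $Az=Az_0$. The result is $\sum_jG\nu_j=kGp$, so $Gu(\bar Q)=Gp$.

**Domination.** Let $\pi'_j$ be the product $\pi'$ with its $j$th factor replaced by $\nu''_j$. Each of the $M$ samples has law $\pi'$, so the deterministic bound on $\kappa_j$ gives
$$\mathbb E[\mathbf 1_{\mathcal E}\bar Q]\le(1+2k\lambda)\pi'+\sum_j\pi'_j .$$
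Expanding the product that defines $\pi$ gives
$$\pi\ge\prod_j(1-\tau_j)\cdot\Big(\pi'+\sum_j\pi'_j\Big)\ge(1-k\lambda)\Big(\pi'+\sum_j\pi'_j\Big).$$
Therefore
$$\mathbb E[\mathbf 1_{\mathcal E}\bar Q]\le\frac{1+\varepsilon/20}{1-\varepsilon/40}\,\pi\le(1+\varepsilon/4)\,\pi .$$
Reduce $\bar Q$ by Lemma 1 and apply Lemma 3, exactly as in B.4. The running time is polynomial because $M$ is polynomial in $kd/\varepsilon$ and $\bar Q$ has at most $M(1+k(d+1))$ atoms. ∎

### B.6 Proof of Theorem 2

By Strassen's theorem (1965), $w\le_{\rm cx}u$ implies that there is a coupling with $\mathbb E[u\mid w]=w$. Under this coupling, $\operatorname{supp}u\subseteq\operatorname{supp}w$ almost surely.

Let $N_c$ count the baseline draws in class $c$, and let $U_c$ count the elements of $\operatorname{supp}w$ in that class. Exact matching gives each class weight $1/q$, so $\mathbb E[N_c\mid w]=k/q$.

**Baseline (a).** Here $U_c\ge N_c$. Since $U_c$ is a function of $w$, conditioning on $w$ also gives $U_c\ge k/q$. Thus
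$$|\operatorname{supp}w|\ge\sum_c\max\{N_c,k/q\},\qquad \mathbb E|\operatorname{supp}w|\ge k+\frac q2\,\mathbb E|N_1-k/q| .\tag{3}$$

The variance $v$ of $N_1$ equals $\frac kq(1-\frac1q)\frac{n-k}{n-1}$, which is at least $k/(4q)$. A hypergeometric variable has the law of a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). Its fourth central moment is therefore at most $3v^2+v$. Hölder's inequality gives
$$\mathbb E|N_1-k/q|\ge v/\sqrt{3v+1},$$
and the right side increases with $v$. So the excess over $k$ in (3) is at least
$$\frac{k}{8\sqrt{1+3k/(4q)}}\ \ge\ \frac1{11}\min\{\sqrt{kq},\,k\}.$$

This proves the theorem for $q\le k$. For $q>k$, note that every class must be represented. The expected size is then at least $\max\{q,12k/11\}\ge k+q/12$.

If $n\ge kq$, all $k$ draws fall in one class with positive probability. On that event, (3) gives size at least $k+(q-1)k/q\ge3k/2$, as claimed after Theorem 2.

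**Baseline (b).** Let $R_c$ be $N_c$ minus the number of distinct draws in class $c$. Counting equal pairs gives $\sum_c\mathbb ER_c\le k^2/(2n)$. Now $U_c\ge N_c-R_c$, and conditioning on $w$ gives $U_c\ge k/q-\mathbb E[R_c\mid w]$. Hence
$$U_c\ge\max\{N_c,k/q\}-R_c-\mathbb E[R_c\mid w].$$
The expectation bound in (3) therefore holds after subtracting $k^2/n$. The variable $N_1$ is binomial with variance at least $k/(4q)$, and the rest of the argument is unchanged. ∎

### B.7 Proof of Corollary 1

Since $G(w-p)=0$,
$$\mathrm{Err}(w,\theta)=\Big\|\sum_i\big(w_i-\tfrac1n\big)\big(\nabla L^i(\theta)-P_\theta g_i\big)\Big\|.$$
The right side is convex in $w$, and it stays convex after taking the supremum over $\theta$ and applying $\psi$. Theorem 1(1) gives the first claim.

For the second claim, take $P_\theta=I$ and let $\psi$ be the identity. We may replace baseline (a) by $k$ independent uniform draws, which dominate it in convex order (Hoeffding, 1963). To see this, extend the distinct draws at random to a $k$-subset $S$. By symmetry, their empirical distribution has conditional mean $\mathbf 1_S/k$.

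For $\|\theta-\theta_0\|\le r$ and $\|v\|\le1$, put
$$\alpha_i=\frac{f_i'(\langle x_i,\theta\rangle)-f_i'(\langle x_i,\theta_0\rangle)}{r},\qquad\beta_i=\langle x_i,v\rangle .$$
Both lie in $[-1,1]$. The quantity to be bounded is $r\,\mathbb E\sup_{\theta,v}\sum_i(u_i-\frac1n)\alpha_i\beta_i$.

We use the contraction principle (Ledoux and Talagrand, 1991): applying 1-Lipschitz maps to the coordinates does not increase a Rademacher average taken without absolute values. It shows that the classes $\{\alpha\}$ and $\{\beta\}$ each have Rademacher average at most $1/\sqrt k$.

Now $\alpha\beta=\big((\alpha+\beta)^2-(\alpha-\beta)^2\big)/4$, and $t\mapsto t^2/4$ is 1-Lipschitz on $[-2,2]$. The class of products thus has Rademacher average at most $4/\sqrt k$. Symmetrization contributes a factor $2$, which gives the bound $8r/\sqrt k$. ∎
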